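# The existence of unambiguous words in E-pattern languages is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A word is unambiguous for a pattern if exactly one substitution of the variables generates it. We prove that, over every finite alphabet with at least two letters, it is undecidable whether a terminal-free pattern has a non-empty unambiguous word. This settles the decision problem for the existence of unambiguous morphisms. One additional letter changes the situation: a pattern with such a word over $q$ letters has one of exponentially bounded length over $q+1$ letters. Hence the least alphabet size that admits a non-empty unambiguous word can be computed up to an additive error of one, but not exactly. We also show that every positive integer is the degree of ambiguity of some pattern.

*Key words:* pattern languages, ambiguity of morphisms, undecidability, inductive inference

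## 1 Introduction

A pattern is a word made of variables and terminal symbols. Its E-pattern language consists of the words obtained by replacing the variables, consistently, with possibly empty terminal words. Several substitutions may produce the same word. The pattern $x_1x_2x_2$, for example, produces $\mathtt{abb}$ from $x_1=\mathtt a$, $x_2=\mathtt b$, and also from $x_1=\mathtt{abb}$ with $x_2$ erased. It produces $\mathtt{ab}$ in only one way, and we call such a word *unambiguous*. The pattern $x_1x_2$ has no non-empty unambiguous word. The pattern $x_1x_1x_2x_2$ has none over one letter, but over two letters it has $\mathtt{aabb}$.

Pattern languages were introduced by Angluin [1], and their erasing version by Shinohara [20], as targets for learning from positive data in the model of Gold [8]. Reidenbach [14] proved that the terminal-free E-pattern languages over two letters are not learnable. He traced this failure to the ambiguity of certain words, and proposed studying which patterns have suitable unambiguous words. He also showed that a third letter restores learnability [15].

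That proposal led to the theory of unambiguous morphisms. Its basic question is whether, for a given terminal-free pattern $\alpha$, there is a morphism $\sigma$ such that $\sigma(\alpha)$ is non-empty and no other morphism maps $\alpha$ to $\sigma(\alpha)$. If $\sigma$ must be non-erasing, the answer is known. Freydenberger, Reidenbach and Schneider [7] showed that, over any alphabet with at least two letters, such a $\sigma$ exists precisely when $\alpha$ is a shortest generator of its language. This can be tested in polynomial time by an algorithm of Holub [9].

For unrestricted $\sigma$, Schneider [19] gave a characterisation over infinite alphabets and showed that, over finite alphabets, the answer depends on the number of letters. Reidenbach and Schneider [16] characterised a relaxed form of unambiguity. They also restated the question in terms of particular unions of non-erasing pattern languages derived from $\alpha$. Inclusion of terminal-free non-erasing pattern languages is undecidable (Saarela [17]), but this does not settle those special instances. To our knowledge, decidability has remained open for every finite alphabet with at least two letters.

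In Section 3 we prove undecidability for all these alphabets. So the characterisations in [7] and [19] have no effective counterpart in the remaining case. This holds although inclusion and equivalence of terminal-free E-pattern languages are decidable [10]. The main obstacle is that a terminal-free pattern cannot name any letter. We overcome it by showing that unambiguity alone can force selected variables to take the individual letters of the alphabet as their values.

Section 4 shows that the undecidability depends on the exact alphabet size. With one additional letter, unambiguous words can be shortened to exponential length, and with two additional letters to polynomial length.

Section 5 concerns the *degree of ambiguity* of a pattern, which is the largest number of substitutions that generate a single word. Mateescu and Salomaa [13] constructed patterns of all degrees $2^m3^n$. As far as we know, it has been open since then whether other finite degrees, such as 5, occur. We show that all of them do.

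## 2 Preliminaries

We write $e$ for the empty word, $|w|$ for the length of $w$, and $|w|_{\mathtt a}$ for the number of occurrences of $\mathtt a$ in $w$. A non-empty word is *primitive* if it is not a power of a shorter word. A word that commutes with a primitive word is a power of it [12].

Let $\Sigma$ be an alphabet of *terminals* and $X$ an infinite set of *variables*, disjoint from $\Sigma$. A *pattern* is a non-empty word $\alpha$ over $\Sigma\cup X$, and $\mathrm{var}(\alpha)$ is its set of variables. It is *terminal-free* if $\alpha\in X^+$. A *substitution* is a morphism $\sigma:(\Sigma\cup X)^*\to\Sigma^*$ that fixes all terminals. It *generates* the word $\sigma(\alpha)$, and $L_\Sigma(\alpha)$ is the set of all words generated in this way. When counting substitutions for $\alpha$, we identify those that coincide on $\mathrm{var}(\alpha)$.

A word is *unambiguous* for $\alpha$ if exactly one substitution generates it. We then call that substitution unambiguous too. Enlarging the alphabet does not affect whether a given word is unambiguous. The empty word is unambiguous for every terminal-free pattern, so we consider
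$$U_\Sigma(\alpha):=\{w\in L_\Sigma(\alpha)\mid w\neq e\text{ and } w \text{ is unambiguous for }\alpha\}.$$
Membership in this set is decidable, since only factors of $w$ need to be tried as values of the variables. For terminal-free $\alpha$, let $\kappa(\alpha)$ be the least size of an alphabet $\Sigma$ with $U_\Sigma(\alpha)\ne\emptyset$. We put $\kappa(\alpha)=\infty$ if there is no such alphabet.

We use the following results on inclusion.

**Fact 1 (Freydenberger, Reidenbach [6])** *Let $\Sigma$ be finite, $|\Sigma|\ge2$. It is undecidable whether $L_\Sigma(\xi)\subseteq L_\Sigma(\eta)$ for given patterns $\xi,\eta$.*

**Fact 2 (Bremer, Freydenberger [3])** *Let $|\Sigma|=2$. There is a constant $m$ such that this problem remains undecidable for patterns with at most $m$ variables.*

**Fact 3 (Jiang, Salomaa, Salomaa, Yu [10])** *Let $|\Sigma|\ge 2$. For terminal-free patterns the inclusion problem is decidable.*

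A terminal-free pattern $\alpha$ is *succinct* if no shorter pattern has the same language. A *telltale* for $L_\Sigma(\alpha)$ is a finite set $T\subseteq L_\Sigma(\alpha)$ such that no terminal-free $\beta$ satisfies $T\subseteq L_\Sigma(\beta)\subsetneq L_\Sigma(\alpha)$. Telltales are necessary for learning from positive data [2]. The next fact is needed only in Proposition 16.

**Fact 4 (Reidenbach [15])** *Let $|\Sigma|\ge 2$, and let $\alpha$ be succinct and terminal-free. Then $L_\Sigma(\alpha)$ has a telltale iff, for each $x\in\mathrm{var}(\alpha)$, there is a $w\in L_\Sigma(\alpha)$ with this property: for every $\sigma$ generating $w$, some $A\in\Sigma$ satisfies $|\sigma(x)|_A=1$ and $|w|_A=|\alpha|_x$.*

In Section 5 we need a special case of Sauer's lemma.

**Fact 5 (Sauer [18])** *Let $V\subseteq\{0,1\}^n$. If no two coordinates take all four pairs of values on $V$, then $|V|\le n+1$.*

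## 3 The Main Result

**Theorem 6** *Let $\Sigma$ be a finite alphabet, $|\Sigma|\ge2$. It is undecidable whether $U_\Sigma(\alpha)\neq\emptyset$ for a given terminal-free pattern $\alpha$.*

We prove a more precise statement. For patterns $\xi,\eta$, which may contain terminals, let $C(\xi,\eta)$ be the set of substitutions $\theta$ for $\xi$ with $\theta(\xi)\notin L_\Sigma(\eta)$.

**Theorem 7** *Let $|\Sigma|=q$, $2\le q<\infty$, and let $k\ge1$. From any patterns $\xi,\eta$ one can compute a terminal-free pattern $\alpha$ such that*

1. *$U_\Sigma(\alpha)$ is in bijection with the set of pairs $(\pi,\theta)$, where $\pi$ is a permutation of $\Sigma$ and $\theta\in C(\xi,\eta)$,*
2. *every other non-empty word of $L_\Sigma(\alpha)$ is generated by more than $k$ substitutions, and*
3. *$|\mathrm{var}(\alpha)|$ depends only on $q$, $k$, $|\mathrm{var}(\xi)|$ and $|\mathrm{var}(\eta)|$.*

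The set $C(\xi,\eta)$ is empty iff $L_\Sigma(\xi)\subseteq L_\Sigma(\eta)$. So Theorem 6 follows from Theorem 7 and Fact 1.

### 3.1 Proof of the main result

It is easier to work with several patterns at once and to merge them at the end.

**Definition 8 (System)** A *system* is a finite sequence $\Gamma=(\gamma_1,\dots,\gamma_m)$ of patterns, called its *components*. Two substitutions *agree on* $\Gamma$ if they give each component the same image.

The following encoding adapts the classical method of merging word equations (see [11]). Related terminal-free constructions appear in [4] and [17].

**Lemma 9** *Let $\Gamma=(\gamma_1,\dots,\gamma_m)$ be a system, and let each of $\mu_1,\mu_2$ be a component of $\Gamma$ or a terminal. Write $\gamma_{\le i}=\gamma_1\cdots\gamma_i$ and $\gamma_{>i}=\gamma_{i+1}\cdots\gamma_m$, and put*
$$\langle\Gamma\rangle:=\prod_{i=0}^{m}\ (\gamma_{\le i}\,\mu_1\mu_2\,\gamma_{>i})\,(\gamma_{\le i}\,\mu_2\mu_1\,\gamma_{>i}).$$

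*(i) If $\sigma$ and $\tau$ agree on $\Gamma$, then $\sigma(\langle\Gamma\rangle)=\tau(\langle\Gamma\rangle)$.*

*(ii) The converse holds whenever $\sigma(\mu_1)$ and $\sigma(\mu_2)$ are two distinct letters.*

**PROOF.** Part (i) is immediate. For (ii), observe that the $2(m+1)$ bracketed blocks are rearrangements of one another. Under any one substitution, their images therefore have equal length. So $\sigma(\langle\Gamma\rangle)=\tau(\langle\Gamma\rangle)$ implies that $\sigma$ and $\tau$ give each block the same image.

The images of the two blocks for $i=0$ differ in their first letter. Hence $\tau(\mu_1\mu_2)$ and $\tau(\mu_2\mu_1)$ are non-empty and differ in their first letter. For arbitrary $i$, the first position at which the images of the two blocks differ is thus both $|\sigma(\gamma_{\le i})|+1$ and $|\tau(\gamma_{\le i})|+1$. It follows that $\sigma(\gamma_{\le i})=\tau(\gamma_{\le i})$ for all $i$, and so $\sigma(\gamma_i)=\tau(\gamma_i)$ for all $i$. □

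Now fix $\Sigma=\{\mathtt a_1,\dots,\mathtt a_q\}$ with $q\ge2$. Fix also a finite set $M$ of *main* variables that includes $z_1,\dots,z_q$. All other variables are *auxiliary*. A *valuation* is a substitution that erases every auxiliary variable. It is *trivial* if it erases every main variable as well.

**Definition 10 (Test)** A *test* is a terminal-free system $\Gamma$ that has, for each $x\in M$, a designated component $\lambda_x x$, where $\lambda_x$ is a possibly empty word of auxiliary variables. A valuation $\sigma$ *passes* $\Gamma$ if every substitution that agrees with $\sigma$ on $\Gamma$ coincides with $\sigma$ on all variables of $\Gamma$. Otherwise $\sigma$ *fails* $\Gamma$.

Each test supplies one possible reason for ambiguity. In this respect, tests resemble the predicates used for the inclusion problem in [10] and [6]. We first show that tests can be combined without interference.

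**Lemma 11** *From tests $\Gamma_1,\dots,\Gamma_r$ one can compute a test $\Gamma$ that is passed by exactly those valuations that pass every $\Gamma_j$.*

**PROOF.** Rename the auxiliary variables so that no two tests share any. Let $\lambda_{j,x}\,x$ be the designated components of $\Gamma_j$. Define a morphism $\phi_j$ that fixes the auxiliary variables and satisfies
$$\phi_j(x):=\Big(\prod_{i\ne j}\lambda_{i,x}\Big)\,x\qquad(x\in M).$$
Let $\Gamma$ consist of all $\phi_j(\gamma)$, where $1\le j\le r$ and $\gamma$ is a component of $\Gamma_j$. This is a test, with designated components $\phi_1(\lambda_{1,x}x)$. Every valuation $\sigma$ satisfies $\sigma\circ\phi_j=\sigma$.

Suppose that $\sigma$ passes every $\Gamma_j$, and let $\tau$ agree with $\sigma$ on $\Gamma$. Then $\tau\circ\phi_j$ agrees with $\sigma$ on $\Gamma_j$, and so coincides with $\sigma$ on the variables of $\Gamma_j$. As this holds for every $j$, the substitution $\tau$ erases all auxiliary variables of $\Gamma$. Hence $\tau(x)=\tau(\phi_1(x))=\sigma(x)$ for $x\in M$, and $\sigma$ passes $\Gamma$.

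Conversely, suppose that $\sigma$ fails $\Gamma_j$, as witnessed by $\tau$. We may assume that $\tau$ erases all variables outside $\Gamma_j$. Then $\tau\circ\phi_j=\tau$, so $\tau$ and $\sigma$ agree on the components derived from $\Gamma_j$. For $i\ne j$, the substitution $\tau\circ\phi_i$ erases the auxiliary variables of $\Gamma_i$, and
$$\tau(\phi_i(x))=\tau(\lambda_{j,x}\,x)=\sigma(\lambda_{j,x}\,x)=\sigma(x)\qquad(x\in M).$$
So $\tau$ and $\sigma$ also agree on the components derived from $\Gamma_i$. Thus $\sigma$ fails $\Gamma$. □

We use two kinds of test. A *prefix test* consists of its designated components only. A valuation $\sigma$ fails it iff its auxiliary variables can be given values, not all empty, such that the image of each $\lambda_x$ is a prefix of $\sigma(x)$. When we specify a prefix test, every unmentioned $\lambda_x$ is empty.

For the second kind, let $\xi\in M^+$ and $\eta\in X^+$. A valuation $\sigma$ *matches* $(\xi,\eta)$ if $\rho(\eta)=\sigma(\xi)$ for some substitution $\rho$ that coincides with $\sigma$ on $M$. Take a new auxiliary variable $x'$ for each $x\in M$, and obtain $\eta'$ from $\eta$ by replacing each main variable $x$ with $x'$. Put
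$$P:=\{(x,x')\mid x\in M\}\cup\{(\xi,\eta')\}.$$
The *switch test* $S(\xi,\eta)$ has the designated components $x'x$ for $x\in M$, and the further components
$$\beta\,z\,\beta'z'\quad\text{and}\quad\beta'z'\beta\,z\qquad\text{for }(\beta,\beta')\in P,\ z\in\{z_1,z_2\}.$$
A valuation $\sigma$ maps both of these to $\sigma(\beta)\sigma(z)$. Their purpose is to let the primed variables take over either all the values of the main variables or none of them.

**Lemma 12** *Let $\sigma$ be a non-trivial valuation.*

*(i) If $\sigma$ matches $(\xi,\eta)$, then it fails $S(\xi,\eta)$.*

*(ii) If $\sigma$ does not match $(\xi,\eta)$, and $\sigma(z_1),\sigma(z_2)$ are distinct letters, then it passes $S(\xi,\eta)$.*

**PROOF.** (i) Let $\rho$ witness the match. Put $\tau(x)=e$ and $\tau(x')=\sigma(x)$ for $x\in M$, and let $\tau$ coincide with $\rho$ on the auxiliary variables of $\eta$. Then $\tau(\beta)=e$ and $\tau(\beta')=\sigma(\beta)$ for all $(\beta,\beta')\in P$. So $\tau$ agrees with $\sigma$ on the test. It differs from $\sigma$ because $\sigma$ is non-trivial.

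(ii) Write $\sigma(z_1)=\mathtt a$ and $\sigma(z_2)=\mathtt b$, and let $\tau$ agree with $\sigma$ on the test. For $i=1,2$, the component $z_i'z_i$ shows that $\tau$ maps one of $z_i,z_i'$ to the letter $\sigma(z_i)$ and erases the other.

If $\tau(z_1)=\mathtt a$ and $\tau(z_2')=\mathtt b$, then $\tau$ maps the component $z_1'z_2'z_1z_2$ to $\mathtt{ba}$. If $\tau(z_1')=\mathtt a$ and $\tau(z_2)=\mathtt b$, then it maps the component $z_1z_2z_1'z_2'$ to $\mathtt{ba}$. Both components must have the image $\mathtt{ab}$, so only two cases remain.

*Case 1: $\tau$ erases $z_1'$ and $z_2'$.* For each $(\beta,\beta')\in P$, the components $\beta z\beta'z'$ give
$$\tau(\beta)\,\mathtt a\,\tau(\beta')=\sigma(\beta)\,\mathtt a,\qquad \tau(\beta)\,\mathtt b\,\tau(\beta')=\sigma(\beta)\,\mathtt b.$$
A non-empty $\tau(\beta')$ would end in both $\mathtt a$ and $\mathtt b$. Hence $\tau(\beta')=e$ and $\tau(\beta)=\sigma(\beta)$. Every auxiliary variable of the test occurs in some $\beta'$, and every main variable is some $\beta$. So $\tau$ coincides with $\sigma$ on the variables of the test.

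*Case 2: $\tau$ erases $z_1$ and $z_2$.* The components $\beta'z'\beta z$ give
$$\tau(\beta')\,\mathtt a\,\tau(\beta)=\sigma(\beta)\,\mathtt a,\qquad \tau(\beta')\,\mathtt b\,\tau(\beta)=\sigma(\beta)\,\mathtt b.$$
In the same way, $\tau(\beta)=e$ and $\tau(\beta')=\sigma(\beta)$. Thus $\tau(x')=\sigma(x)$ for all $x\in M$, and $\tau(\eta')=\sigma(\xi)$. This means that $\sigma$ matches $(\xi,\eta)$, contrary to the hypothesis. □

Part (ii) needs two variables whose values are letters, but part (i) does not. We can therefore use switch tests to help force values to be letters. Consider the following finite collection of tests.

- **(T1)** For all $i\ne j$: the switch test $S(z_i,\ y_1z_jy_2)$.
- **(T2)** For all $i\ne j$: the prefix test with $\lambda_{z_i}=\lambda_{z_j}=y_1$.
- **(T3)** For every sequence $i_1,\dots,i_m$ of distinct indices, $1\le m\le q$: the prefix test with $\lambda_{z_{i_t}}=y_ty_{t+1}$ for $1\le t\le m$, where $y_{m+1}:=y_1$.

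All the variables $y_t$ are auxiliary.

**Lemma 13** *A non-trivial valuation $\sigma$ passes all tests (T1)–(T3) iff $\sigma(z_1),\dots,\sigma(z_q)$ are the $q$ letters of $\Sigma$ in some order.*

**PROOF.** Suppose that the $\sigma(z_i)$ are distinct letters. None is a factor of another, so $\sigma$ passes (T1) by Lemma 12(ii). It passes (T2) because distinct letters have no non-empty common prefix. It passes (T3) for $m=1$ because a letter has no non-empty square prefix. For $m\ge2$, the value of each $y_t$ must be a factor of two distinct letters and is therefore empty.

Conversely, suppose that $\sigma$ passes all the tests, and write $w_i=\sigma(z_i)$. By (T1) and Lemma 12(i), $w_j$ is not a factor of $w_i$ for $i\neq j$. Since $q\ge2$, every $w_i$ is non-empty. By (T2), their first letters are distinct. There are exactly $q$ letters, so every letter begins exactly one $w_i$.

Let $I=\{i\mid |w_i|\ge2\}$. For $i\in I$, let $f(i)$ be the index for which $w_{f(i)}$ begins with the second letter of $w_i$. If $f(i)\notin I$, then $f(i)\ne i$ and the one-letter word $w_{f(i)}$ is a factor of $w_i$, which is impossible. So $f$ maps $I$ into $I$.

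If $I$ were non-empty, $f$ would have a cycle $i_1,\dots,i_m$. Assign to $y_t$ the first letter of $w_{i_t}$. The image of $y_ty_{t+1}$ is then a prefix of $w_{i_t}$ for every $t$, so $\sigma$ fails (T3). Hence $I=\emptyset$. □

**Example 14** Let $\Sigma=\{\mathtt a,\mathtt b\}$, and consider some values of $(z_1,z_2)$. The pair $(\mathtt{ab},\mathtt{aa})$ fails (T2). The pair $(\mathtt{aab},\mathtt{ba})$ fails (T3) with $m=1$. The pair $(\mathtt{ab},\mathtt{ba})$ fails (T3) with $m=2$: the components $y_1y_2z_1$ and $y_2y_1z_2$ keep their images if we erase $z_1,z_2$ and put $y_1=\mathtt a$, $y_2=\mathtt b$. The pair $(\mathtt{aba},\mathtt b)$ passes (T2) and (T3), but fails (T1).

**PROOF of Theorem 7.** Rename variables so that $\mathrm{var}(\xi)$, $\mathrm{var}(\eta)$ and $\{z_1,\dots,z_q\}$ are pairwise disjoint. Put $M=\mathrm{var}(\xi)\cup\{z_1,\dots,z_q\}$. Obtain $\hat\xi,\hat\eta$ from $\xi,\eta$ by replacing each terminal $\mathtt a_i$ with $z_i$. Use Lemma 11 to combine (T1)–(T3) and $S(\hat\xi,\hat\eta)$ into one test $\Gamma$.

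By Lemma 13, the non-trivial valuations that pass (T1)–(T3) are exactly those of the form
$$\sigma(z_i)=\pi(\mathtt a_i),\qquad \sigma(x)=\pi(\theta(x))\quad(x\in\mathrm{var}(\xi)),$$
where $\pi$ is a permutation of $\Sigma$, extended to words, and $\theta$ is a substitution for $\xi$. Both $\pi$ and $\theta$ are determined by $\sigma$. Such a valuation satisfies $\sigma(\hat\xi)=\pi(\theta(\xi))$, and it matches $(\hat\xi,\hat\eta)$ iff $\theta(\xi)\in L_\Sigma(\eta)$. By Lemma 12, the non-trivial valuations that pass $\Gamma$ therefore correspond bijectively to the pairs $(\pi,\theta)$ with $\theta\in C(\xi,\eta)$.

Form $\langle\Gamma\rangle$ as in Lemma 9, taking for $\mu_1,\mu_2$ the designated components of $z_1,z_2$. Let $\delta$ be the morphism that fixes the main variables and replaces each auxiliary variable $y$ with a product $y^{(0)}y^{(1)}\cdots y^{(k)}$ of new variables. The required pattern is
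$$\alpha:=\delta(\langle\Gamma\rangle).$$
It is terminal-free, it has the same language as $\langle\Gamma\rangle$, and it satisfies (3). Let $w=\sigma(\langle\Gamma\rangle)$ be a non-empty word of this language, where $\sigma$ erases all variables outside $\Gamma$.

*Case 1: $\sigma$ is not a valuation.* Then $\sigma(y)\ne e$ for some auxiliary variable $y$ of $\Gamma$. To generate $w$ from $\alpha$, we may give this value to any one of the $k+1$ copies of $y$ and erase its other copies. So more than $k$ substitutions generate $w$.

*Case 2: $\sigma$ is a valuation that fails $\Gamma$.* Let $\tau$ witness the failure. If $\tau$ erased all auxiliary variables of $\Gamma$, the designated components would force it to coincide with $\sigma$. So it does not erase them all. By Lemma 9(i), $\tau(\langle\Gamma\rangle)=w$, and Case 1 applies to $\tau$.

*Case 3: $\sigma$ is a valuation that passes $\Gamma$.* It is non-trivial, so $\sigma(\mu_1)=\sigma(z_1)$ and $\sigma(\mu_2)=\sigma(z_2)$ are distinct letters. Let $\tau(\alpha)=w$. By Lemma 9(ii), $\tau\circ\delta$ agrees with $\sigma$ on $\Gamma$, and hence coincides with $\sigma$ on the variables of $\Gamma$. So $\tau$ equals $\sigma$ on $M$ and erases every other variable of $\alpha$. Thus $w$ is unambiguous, and it determines $\sigma$.

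Consequently $\sigma\mapsto\sigma(\langle\Gamma\rangle)$ is a bijection from the non-trivial valuations that pass $\Gamma$ onto $U_\Sigma(\alpha)$. This proves (1), and Cases 1 and 2 prove (2). □

### 3.2 Consequences

**Corollary 15** *Let $\Sigma$ be finite, $|\Sigma|\ge2$, and let $\alpha$ range over terminal-free patterns.*

1. *No computable function of $|\alpha|$ bounds the length of a shortest word in $U_\Sigma(\alpha)$ whenever this set is non-empty.*
2. *For every fixed $k\ge1$, it is undecidable whether some non-empty word of $L_\Sigma(\alpha)$ is generated by at most $k$ substitutions.*
3. *For $|\Sigma|=2$, Theorem 6 remains true under some fixed bound on $|\mathrm{var}(\alpha)|$.*

**PROOF.** A bound as in (1) would allow an exhaustive search, contradicting Theorem 6. Statement (2) follows from Theorem 7(1),(2) and Fact 1. Statement (3) follows from Theorem 7(1),(3) and Fact 2. □

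Unambiguous words were introduced in [14] as a means of constructing telltales. The existence of a telltale, however, turns out to be decidable. Only two letters need attention: over three or more letters every terminal-free language has a telltale [15], whereas over two letters the language of $x_1^2x_2^2x_3^2$ has none [14].

**Proposition 16** *Let $\Sigma=\{\mathtt a,\mathtt b\}$. It is decidable whether $L_\Sigma(\alpha)$ has a telltale for a given terminal-free pattern $\alpha$.*

**PROOF.** By Fact 3 we can replace $\alpha$ with an equivalent succinct pattern. Fix $x\in\mathrm{var}(\alpha)$ and put $m=|\alpha|_x$. A word $w$ as in Fact 4 contains some letter exactly $m$ times. By symmetry, we may restrict attention to words $w=\mathtt b^{k_0}\mathtt a\,\mathtt b^{k_1}\cdots\mathtt a\,\mathtt b^{k_m}$.

For a substitution $\sigma$ generating such a word, there are finitely many possibilities for the numbers $|\sigma(y)|_{\mathtt a}$, $y\in\mathrm{var}(\alpha)$. Once these are fixed, $\sigma$ is described by finitely many exponents of $\mathtt b$. The equality $\sigma(\alpha)=w$ and the condition on $A$ in Fact 4 are then Boolean combinations of linear equations in these exponents and $k_0,\dots,k_m$. So the existence of $w$ is expressed by a computable sentence of Presburger arithmetic, which is decidable. □

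## 4 Short Unambiguous Words over One Additional Letter

The proof of Lemma 13 needs the first letters of the words $\sigma(z_i)$ to exhaust the alphabet. We now show that this dependence on the exact alphabet size is inherent in the problem. The following bounds should be compared with Corollary 15(1).

**Theorem 17** *Let $\alpha$ be a terminal-free pattern of length $n$ that has a non-empty unambiguous word over $q$ letters. Then it has*

1. *a non-empty unambiguous word over $q+1$ letters of length at most $n^2(q^{n+1}+n)^2$, and*
2. *a non-empty unambiguous word over $q+2$ letters of length at most $n^2(n+1)^2$.*

Let $|\Sigma|=q$, and let $\mathtt c$ and $\#$ be new letters. We first shorten the values of the variables in a way that can be undone at many different places. A *gap* of a word is a place between two consecutive letters.

**Definition 18 (Skeleton)** A word $u$ over $\Sigma\cup\{\#\}$ is an *$n$-skeleton* of $v\in\Sigma^*$ if

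- $u$ neither begins nor ends with $\#$, and
- for every set $F$ of fewer than $n$ gaps of $u$, one can obtain $v$ from $u$ by inserting words over $\Sigma$ into gaps outside $F$ and then deleting every $\#$.

**Lemma 19** *Every $v\in\Sigma^*$ has an $n$-skeleton of length at most $n+1$. It also has an $n$-skeleton without $\#$ of length at most $q^{n+1}+n$.*

**PROOF.** Every word is an $n$-skeleton of itself, which settles the case $|v|\le1$. If $v=Av'B$ with letters $A,B$, then $A\,\#^{n-1}B$ has $n$ gaps, and $v'$ can be inserted into any one of them. This proves the first statement.

For the second, let $u$ be a shortest $n$-skeleton of $v$ without $\#$. Suppose that a word $t$ of length $n+1$ occurs at two positions of $u$, say
$$u=u_1tu_2=u_3tu_4,\qquad |u_1|<|u_3|.$$
Then $u':=u_1tu_4$ is shorter than $u$. Let $F$ be a set of fewer than $n$ gaps of $u'$. One of the $n$ gaps inside the displayed factor $t$ of $u'$ lies outside $F$. It splits $u'$ into a prefix of $u$ and a suffix of $u$, so one insertion there restores $u$. The gaps in $F$ remain gaps of $u$, and we can go on to obtain $v$ without using them.

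Hence $u'$ is an $n$-skeleton of $v$, a contradiction. So the factors of length $n+1$ at different positions of $u$ are distinct, and $|u|\le q^{n+1}+n$. □

Next we label the gaps with runs of distinct lengths. The idea that a competing substitution can split only a few such runs comes from [10] and [7]. Here we use the unsplit runs to restore the omitted parts of the original word.

**Lemma 20** *Let $\alpha$ be terminal-free, $|\alpha|=n$, and let $\sigma$ be an unambiguous substitution for $\alpha$ over $\Sigma$. Choose an $n$-skeleton $u_x$ of $\sigma(x)$ for each $x\in\mathrm{var}(\alpha)$, and number the gaps of all these words consecutively as $1,\dots,N$. Obtain $\sigma'(x)$ from $u_x$ by inserting $\mathtt c^i$ into each of its gaps $i$. Then $\sigma'$ is unambiguous for $\alpha$.*

**PROOF.** Put $w=\sigma'(\alpha)$, and let $\alpha_j$ be the prefix of $\alpha$ of length $j$. By a *run* of a word we mean a maximal non-empty block of letters $\mathtt c$. Every non-empty $\sigma'(x)$ begins and ends with a letter of $\Sigma$. The runs of $w$ are therefore exactly the inserted blocks, and the length of a run identifies its gap.

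Let $\tau'(\alpha)=w$. Call the right ends of the prefixes $\tau'(\alpha_1),\dots,\tau'(\alpha_{n-1})$ of $w$ *cuts*. Call a gap $i$ *touched* if some cut lies inside, or at an end of, a run of $w$ of length $i$. Each cut meets at most one run, so fewer than $n$ gaps are touched. By Definition 18 there are words $v_1,\dots,v_N\in\Sigma^*$ such that

- $v_i=e$ whenever $i$ is touched, and
- inserting the $v_i$ into the respective gaps of $u_x$ and deleting every $\#$ yields $\sigma(x)$, for each $x$.

For a factor $t$ of $w$, define $D(t)\in\Sigma^*$ as follows. Replace each run $\mathtt c^i$ of $t$ that has a neighbouring letter on both sides within $t$ by $v_i$. Then delete all remaining letters $\mathtt c$ and $\#$. The result depends only on the word $t$, and not on its position in $w$. By construction,
$$D(\sigma'(\alpha_j))=\sigma(\alpha_j)\qquad(0\le j\le n).\tag{1}$$

Define a substitution by $\tau(x):=D(\tau'(x))$. Then also
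$$D(\tau'(\alpha_j))=\tau(\alpha_j)\qquad(0\le j\le n).\tag{2}$$
Indeed, a run of $w$ that belongs to an untouched gap $i$ lies, with both its neighbours, within the image of a single occurrence of a variable. If it occurs in the prefix under consideration, it contributes $v_i$ to both sides of (2). A run that belongs to a touched gap contributes nothing to either side, whether it is split or not. Letters of $\Sigma$ are kept on both sides, and $\#$ is deleted on both.

For $j=n$, equations (1) and (2) give $\tau(\alpha)=D(w)=\sigma(\alpha)$. Since $\sigma$ is unambiguous, $\tau$ and $\sigma$ coincide on $\mathrm{var}(\alpha)$. Hence $D(\tau'(\alpha_j))=D(\sigma'(\alpha_j))$ for every $j$.

Suppose that the prefixes $\tau'(\alpha_j)$ and $\sigma'(\alpha_j)$ of $w$ differ for some $j$. The letters of $w$ immediately before and after the right end of $\sigma'(\alpha_j)$, where they exist, belong to $\Sigma$. So the longer prefix contains at least one more letter of $\Sigma$ than the shorter one. Everything that contributes to the $D$-image of the shorter prefix also contributes to that of the longer one. The two $D$-images thus have different lengths, a contradiction.

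Therefore $\tau'(\alpha_j)=\sigma'(\alpha_j)$ for all $j$, and $\tau'$ coincides with $\sigma'$ on $\mathrm{var}(\alpha)$. □

**PROOF of Theorem 17.** Apply Lemma 20 to the substitution that generates the given word. Skeletons of non-empty words are non-empty, so $\sigma'(\alpha)\ne e$. If all skeletons have length at most $r$, then $N\le n(r-1)$ and
$$|\sigma'(x)|\le r+n(r-1)^2\le nr^2.$$
Hence $|\sigma'(\alpha)|\le n^2r^2$. Lemma 19 allows $r=q^{n+1}+n$ without the letter $\#$, and $r=n+1$ with it. □

To complete the classification, we treat the two extreme alphabet sizes. For infinite alphabets, decidability already follows from Schneider's characterisation [19].

**Lemma 21** *Let $\Sigma$ be unary or infinite, and let $\alpha$ be terminal-free. If $U_\Sigma(\alpha)$ is non-empty, then it contains a word of length at most $|\alpha|$.*

**PROOF.** Let $\sigma(\alpha)\in U_\Sigma(\alpha)$. If $\Sigma=\{\mathtt a\}$, choose $x\in\mathrm{var}(\alpha)$ with $\sigma(x)\ne e$. Let $\sigma_0$ map $x$ to $\mathtt a$ and erase the other variables. If $\tau_0(\alpha)=\sigma_0(\alpha)$, then the lengths $|\sigma(y)|-|\sigma_0(y)|+|\tau_0(y)|$ define a substitution that generates $\sigma(\alpha)$. This substitution is $\sigma$, so $\tau_0=\sigma_0$.

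If $\Sigma$ is infinite, let $\sigma_0$ erase the same variables as $\sigma$ and map the other variables of $\alpha$ to distinct letters. Then $\sigma=h\circ\sigma_0$ for a non-erasing morphism $h$. If $\tau_0(\alpha)=\sigma_0(\alpha)$, then $h\circ\tau_0=\sigma$ on $\mathrm{var}(\alpha)$. For each prefix $\beta$ of $\alpha$, the words $\tau_0(\beta)$ and $\sigma_0(\beta)$ are thus prefixes of the same word with the same image under $h$. Since $h$ is non-erasing, they are equal. Again $\tau_0=\sigma_0$. □

**Corollary 22** *For terminal-free patterns $\alpha$, the following statements hold.*

1. *The problem whether $U_\Sigma(\alpha)\neq\emptyset$ is decidable iff $\Sigma$ is unary or infinite.*
2. *The function $\kappa$ is not computable.*
3. *There is an algorithm that decides whether $\kappa(\alpha)$ is finite and, if it is, outputs one of the numbers $\kappa(\alpha)$ and $\kappa(\alpha)+1$.*

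**PROOF.** Statement (1) combines Theorem 6 and Lemma 21, and (2) follows from Theorem 6.

For (3), let $n=|\alpha|$. By Lemma 21, applied to an infinite alphabet, a finite $\kappa(\alpha)$ is at most $n$. For $p=1,\dots,n+1$, examine all non-empty words over $p$ letters of length at most $n^2(n^{n+1}+n)^2$. Output the first $p$ for which one of them is unambiguous, or $\infty$ if there is no such $p$. The output is at least $\kappa(\alpha)$ by definition, and at most $\kappa(\alpha)+1$ by Theorem 17(1). □

## 5 Patterns of Every Finite Degree of Ambiguity

The *degree of ambiguity* of a pattern is the supremum, over all words, of the number of substitutions that generate the word. In this section patterns may contain terminals. Lemma 9 again allows us to argue with systems.

**Theorem 23** *Let $|\Sigma|\ge2$. For every $d\ge1$ one can construct a pattern whose degree of ambiguity over $\Sigma$ is exactly $d$. The degree is still $d$ if only non-erasing substitutions are counted.*

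**PROOF.** For $d=1$, take a single variable. Let $d\ge2$, and let $\mathtt a,\mathtt b\in\Sigma$ be distinct. With $\mu_1=\mathtt a$ and $\mu_2=\mathtt b$, Lemma 9 shows that two substitutions generate the same word from $\langle\Gamma\rangle$ iff they agree on $\Gamma$. So we need a system $\Gamma$ on which some $d$ non-erasing substitutions agree, but no $d+1$ substitutions do.

As indices we use the numbers $1,\dots,d-1$ and the pairs $jk$ with $1\le j<k\le d-1$. For each index $i$, take three variables $x_i,y_i,z_i$ and the components
$$x_i\,y_i,\qquad x_i\,\mathtt{ab}\,y_i,\qquad x_ix_i\,z_i,\qquad x_ix_i\,\mathtt{baab}\,z_i.\tag{3}$$
For each pair $jk$, add the component
$$y_j\,\mathtt b\,y_k\,\mathtt b\,y_{jk}\,\mathtt b.\tag{4}$$

*Lower bound.* Say that $i$ is *on* if $(x_i,y_i,z_i)$ has the value $(\mathtt a,\mathtt{aba},\mathtt{baaba})$, and *off* if it has the value $(\mathtt{aab},\mathtt a,\mathtt a)$. In both cases the components (3) have the images
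$$\mathtt{aaba},\qquad\mathtt{aababa},\qquad\mathtt{aabaaba},\qquad\mathtt{aabaabbaaba}.$$
There are $d$ ways to turn at most one of $1,\dots,d-1$ on and the rest off. Turn $jk$ on if both $j$ and $k$ are off, and off otherwise. Exactly one of $j,k,jk$ is then on, so (4) has the image $(\mathtt{ab})^4$. This gives $d$ non-erasing substitutions that agree on $\Gamma$.

*Upper bound.* Let $\sigma$ and $\tau$ agree on $\Gamma$. Fix an index and omit it from the notation. If $|\sigma(y)|=|\tau(y)|$, then the first and third components in (3) show that $\sigma$ and $\tau$ coincide on $x,y,z$.

Suppose instead that $|\sigma(y)|>|\tau(y)|$. By the first component, $\tau(x)=\sigma(x)u$ and $\sigma(y)=u\,\tau(y)$ for some $u\ne e$. The second component gives $\mathtt{ab}\,u=u\,\mathtt{ab}$, so $u=(\mathtt{ab})^m$ with $m\ge1$. In the same way, the last two components give $\tau(xx)=\sigma(xx)v$, where $v$ is a non-empty power of the primitive word $\mathtt{baab}$. Thus $\tau(xx)$ ends in both $(\mathtt{ab})^m$ and $\mathtt{baab}$. This forces $m=1$, so $|\sigma(y)|-|\tau(y)|=2$.

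Now let $K$ be a set of substitutions that all agree on $\Gamma$. For each index $i$, any two distinct values of $|\sigma(y_i)|$ with $\sigma\in K$ differ by exactly 2. We can therefore write
$$|\sigma(y_i)|=c_i+2\,t_i(\sigma),\qquad t_i(\sigma)\in\{0,1\},$$
with $c_i$ independent of $\sigma$. As shown above, the bits $t_i(\sigma)$ determine $\sigma$ within $K$.

By (4), each sum $t_j+t_k+t_{jk}$ is constant on $K$. So the vector $(t_1,\dots,t_{d-1})$ already determines $\sigma$. Moreover, $(t_j,t_k)$ cannot take both values $(0,0)$ and $(1,1)$ on $K$, because $t_{jk}$ varies by at most one. Fact 5 now gives $|K|\le d$. □

## 6 Conclusion

The existence of a non-empty unambiguous word for a terminal-free pattern is decidable over unary and infinite alphabets, and over no others. If such a word exists over $q\ge2$ letters, its minimal length has no computable bound over those letters, an exponential bound over $q+1$ letters, and a polynomial bound over $q+2$ letters. The existence of telltales, which motivated the study of unambiguous words in [14], remains decidable for terminal-free patterns over two letters. Finally, every positive integer occurs as a degree of ambiguity.

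We leave three questions open. We do not know whether the exponential bound in Theorem 17(1) is necessary. Theorem 23 does not tell us whether finiteness of the degree of ambiguity is decidable. And our tests rely on competing substitutions that erase variables, so they do not settle the binary case of weak unambiguity [5], in which the competitors must be non-erasing.
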